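# Moving the Supremum Outside the Sum: Minimax Regret under Transient Noise in the Stochastically Extended Adversarial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the Stochastically Extended Adversarial (SEA) model charge the learner, in every round, for the gradient variance at that round's noisiest point. We ask what is achievable if each point only has a bounded total variance $S$ over time. For convex, $L$-smooth expected losses with adversarial variation $V$ and comparators of norm $D$, we show that in the main parameter regime the dimension-free minimax regret is
$$\Theta\big(D\sqrt V+(LD^4ST)^{1/3}\big),$$
capped at the worst-case rate. The upper bound uses one gradient per round. The lower bound holds even if nature is oblivious and the learner sees entire loss functions. Convexity of the sampled losses does not improve the rate, whereas $\beta$-smoothness of the sampled losses changes the second term to $\Theta((\beta^2D^6ST)^{1/4})$. We also give a comparator-adaptive algorithm that attains the cube-root rate up to logarithms without knowing $D$, $S$ or $V$.

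## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and then pays $f_t(x_t)$. Its regret against $u\in\mathcal X$ is $\mathfrak R_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$. In the SEA model of Sachs et al. [1], $f_t$ is drawn from a distribution that nature may change in every round. When the means $F_t$ are convex and smooth, the expected regret is governed by the gradient noise and the drift of the means, with no explicit dependence on $T$ [1, 2].

The noise $\|\nabla f_t(x)-\nabla F_t(x)\|^2$ depends on the sample, the point and the round. Reducing it to one number takes an expectation, a supremum and a sum, and their order matters. Wang, Barik, Zhao and Tan [3] make this the central issue for parameter-free learning. They replace the order $\sum_t\mathbb E\sup_x$ by the smaller $\sum_t\sup_x\mathbb E$, and show that the two can differ by a factor of order $T$.

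One order remains, namely $\sup_x\sum_t\mathbb E$. It is small when noise is *transient*: some decisions are noisy in every round, but no decision stays noisy for long. It can be smaller by another factor of $T$. This suggests the following question.

> *What is the optimal regret in the SEA model when the supremum is moved outside the sum?*

Table 1 summarizes the answer.

**Table 1.** The horizon-dependent term of the optimal regret when the noise measure is at most $S$ and $\|u\|\le D$. The means are convex and smooth in every row. Corollary 5.3 gives the parameter ranges.

| Noise measure | Extra assumption on $f_t$ | Horizon-dependent term | Reference |
|---|---|---|---|
| $\sum_t\sup_x\mathbb E$ | none | none | [1, 2] |
| $\sup_x\sum_t\mathbb E$, or at $u$ only | convex and smooth | none, up to logarithms | [4] |
| $\sup_x\sum_t\mathbb E$ | $\beta$-smooth | $\Theta((\beta^2D^6ST)^{1/4})$ | Theorems 3.4, 5.2 |
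| $\sup_x\sum_t\mathbb E$ | none, or convex | $\Theta((LD^4ST)^{1/3})$ | Theorems 3.2, 5.1 |
| at $u$ only | none, or convex | $\Theta(GD\sqrt T)$ | Corollary 5.3 |

**Main Contributions.**

1. We introduce Anchored Optimistic Dual Averaging (AODA). It changes its decision in every round but keeps its query point fixed for a whole block. It attains the $T^{1/3}$ rate, and a variant attains $T^{1/4}$ for smooth samples. Under the same assumptions, the earlier bounds give only $D\sqrt{ST}$.
2. We make AODA comparator-adaptive on unbounded domains. The resulting algorithm simultaneously has the new guarantee and one of the form proved in [3].
3. We prove matching lower bounds. Both exponents are optimal already for $\mathcal X=\mathbb R^d$.

### 1.1 Related Work

The SEA bounds of [1, 2] build on gradient-variation regret and optimism [5, 6]. Wang et al. [3] extend them to unknown comparator norms.

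The closest later result is due to Zhao, Jacobsen, Cesa-Bianchi and Zhao [4]. Using the negative Bregman term exploited by Yan, Zhao and Zhou [7], they bound regret by the gradient variation at the comparator alone. Xie et al. [8] obtain related interval bounds. The reduction in [4] assumes that every sample is both convex and smooth. Our lower bounds show that neither assumption can be dropped.

Several of our tools are borrowed. The update within a block is optimistic follow-the-regularized-leader with a composite term [6, 9]. Fixed query points and snapshots are familiar from mini-batching [10] and variance reduction [11]. Our ensemble follows the nested-ball design of [3] and uses the expert algorithm of Chen, Luo and Wei [12].

Our lower bounds use the rarely revealed chain links of Arjevani et al. [13] and hidden directions as in [14]. Their new ingredient is a chain in which every point accumulates, over all links together, only a constant multiple of the noise of one link.

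## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

The domain $\mathcal X$ is closed and convex, contains $0$, and may be unbounded. In round $t$, nature chooses a distribution over continuously differentiable functions, possibly depending on the past and on $x_t$, and draws $f_t$ from it. Nature is *oblivious* if all the distributions are fixed in advance.

Write $\mathbb E_t$ for expectation over this draw, and let $F_t=\mathbb E_tf_t$, with $\nabla F_t=\mathbb E_t\nabla f_t$. Set $f_0=F_0=0$. As in [3], the learner may query $f_t$ at points other than $x_t$.

Let $\xi_t=\nabla f_t-\nabla F_t$ and $\sigma_t^2(x)=\mathbb E_t\|\xi_t(x)\|^2$. With all suprema taken over $\mathcal X$, define
$$
\underbrace{\mathbb E\sum_t\sigma_t^2(u)}_{\sigma^2_{1:T}(u)}
\le\underbrace{\mathbb E\sup_x\sum_t\sigma_t^2(x)}_{\bar\sigma^2_{1:T}}
\le\underbrace{\mathbb E\sum_t\sup_x\sigma_t^2(x)}_{\sigma^2_{1:T}}
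\le\underbrace{\mathbb E\sum_t\sup_x\|\xi_t(x)\|^2}_{\tilde\sigma^2_{1:T}} .
$$
The last two quantities are those compared in [3]. Our subject is $\bar\sigma^2_{1:T}$. The adversarial variation is
$$\Sigma^2_{1:T}=\mathbb E\sum_t\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2,$$
and $\Sigma^2_{1:T}(u)$ is the same sum evaluated at $x=u$.

To interpolate between $\sigma^2_{1:T}$ and $\bar\sigma^2_{1:T}$, split $[T]$ into consecutive blocks $I$ of length $B$, the last possibly shorter, and put
$$\sigma^2_{[B]}=\mathbb E\sum_I\sup_x\sum_{t\in I}\sigma_t^2(x).$$
Then
$$\sigma^2_{[1]}=\sigma^2_{1:T},\qquad \sigma^2_{[2B]}\le\sigma^2_{[B]},\qquad \sigma^2_{[B]}\le\lceil T/B\rceil\,\bar\sigma^2_{1:T}.\tag{1}$$

Each result states which of the following assumptions it uses.

**Assumption 2.1 (Means).** Each $F_t$ is convex and $L$-smooth on $\mathcal X$.

**Assumption 2.2 (Gradients).** Almost surely, $\|\nabla f_t\|\le G$ on $\mathcal X$.

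**Assumption 2.3 (Smooth samples).** Almost surely, $f_t$ is $\beta$-smooth on $\mathcal X$.

**Notations.** Norms are Euclidean, and $\Pi$ is the projection onto the domain. The letters $c,C$ denote positive absolute constants, and $O(\cdot)$ and $\Theta(\cdot)$ hide only such constants.

### 2.2 Existing Results

Under Assumptions 2.1 and 2.2, on a domain of diameter $D$, optimistic mirror descent has expected regret $O\big(D\sqrt{\sigma^2_{1:T}+\Sigma^2_{1:T}}+LD^2+GD\big)$ [2]. On unbounded domains, [3] obtains $\tilde O\big(\|u\|\sqrt{\sigma^2_{1:T}+\Sigma^2_{1:T}}+\|u\|^2\big)$, treating $G$ and $L$ as constants.

These bounds do not benefit from transience. For example, let $\chi$ be a smooth bump supported on $[0,1]$, and let $f_t(x)=\pm\chi(x-t)$ with a fair random sign. Then $\bar\sigma^2_{1:T}=\Theta(1)$ and $\sigma^2_{1:T}=\Theta(T)$.

**Key Challenge.** Every new query point gives nature a fresh noise budget, so the learner should rarely change it. Responding to drift, however, calls for changing the decision in every round. We must control the resulting gap between the two points.

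## 3 Anchored Optimistic Dual Averaging for the SEA Model

AODA keeps an anchor $z$ fixed during each block and pulls its decisions toward it with increasing strength.

> **Algorithm 1: AODA**
>
> **Input:** block length $B\ge1$ and weight $\mu>0$. Set $\lambda=\mu B$, $z=0$, $g_0=0$.
>
> For each block:
> 1. Set $\theta=0$.
> 2. In the $j$-th round $t$ of the block, set $z_t=z$ and play $x_t=\Pi\big(z-\frac{\theta+g_{t-1}}{\lambda+j\mu}\big)$. Obtain a gradient $g_t$ and add it to $\theta$.
> 3. At the end of the block, set $z\leftarrow\Pi\big(z-\frac{\theta}{4\lambda}\big)$.

**Lemma 3.1.** For any vectors $g_t$ and any $u\in\mathcal X$, with $z_0=0$,
$$
\sum_t\Big[\langle g_t,x_t-u\rangle+\frac\mu2\|x_t-z_t\|^2\Big]
\le2\lambda\|u\|^2+\frac1{2\lambda}\sum_t\|g_t-g_{t-1}\|^2-\lambda\sum_t\|z_t-z_{t-1}\|^2 .
$$

The quadratic term on the left pays for linearizing the loss at the anchor.

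**Theorem 3.2.** Under Assumption 2.1, AODA with $g_t=\nabla f_t(z_t)$ and $\mu=10L$ satisfies, for all $u\in\mathcal X$,
$$\mathbb E[\mathfrak R_T(u)]\le20LB\|u\|^2+\frac{\sigma^2_{[B]}+\Sigma^2_{1:T}}{2LB}.\tag{2}$$
In particular, if $\bar\sigma^2_{1:T}\le S$, $\Sigma^2_{1:T}\le V$ and $\|u\|\le D$, a suitable $B$ gives
$$\mathbb E[\mathfrak R_T(u)]=O\big((LD^4ST)^{1/3}+D\sqrt{S+V}+LD^2\big).\tag{3}$$
If Assumption 2.1 holds on all of $\mathbb R^d$, both statements hold with $\Sigma^2_{1:T}(u)$ in place of $\Sigma^2_{1:T}$.

**Remark 3.3.** The usual tool in the SEA model is the negative term $-\lambda\sum_t\|x_t-x_{t-1}\|^2$ of the RVU property [15, 3]. Using it to cancel $L\sum_t\|x_t-z_t\|^2$ would require $\lambda\gtrsim LB^2$, which leads to $T^{2/5}$. Lemma 3.1 needs only $\lambda\gtrsim LB$.

When the samples are smooth, it is better to query the played point. The anchor then serves to keep the noise at $x_t$ close to the noise at a fixed point.

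**Theorem 3.4.** Suppose that the $F_t$ are convex and Assumption 2.3 holds. AODA with $g_t=\nabla f_t(x_t)$ and $\mu=3\beta/\sqrt B$ satisfies
$$\mathbb E[\mathfrak R_T(u)]\le6\beta\sqrt B\,\|u\|^2+\frac{4\sigma^2_{[B]}+2\Sigma^2_{1:T}}{\beta\sqrt B}.$$
With $S,V,D$ as in (3), a suitable $B$ gives $O\big((\beta^2D^6ST)^{1/4}+D\sqrt{S+V}+\beta D^2\big)$.

## 4 A Comparator-adaptive Algorithm

We now remove the knowledge of $D$, $S$ and $V$ by aggregating copies of AODA. Their realized losses are unsuitable for this, because each is evaluated at a new and possibly noisy point. We instead score each copy by a quadratic upper model built at its anchor. Write
$$\operatorname{lin}(h,z;x)=h(z)-h(0)+\langle\nabla h(z),x-z\rangle .$$

> **Algorithm 2: CA-AODA**
>
> **Input:** $T,L,G$. Set $N=\lceil\log_2(T(1+3G/L))\rceil$.
>
> 1. For each pair $i=(D_i,B_i)\in\{1,2,4,\dots,2^N\}^2$, run the algorithm of Theorem 3.2 with block length $B_i$ on $\mathcal X\cap\{\|x\|\le D_i\}$. Denote its decisions and anchors by $x_t^i$ and $z_t^i$.
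> 2. Run the expert algorithm MsMwC [12] with prior $\pi_i\propto(D_iB_i)^{-3}$, rates $\eta_i=1/(192(GD_i+LB_iD_i^2))$, and the following losses and hints:
> $$\ell_t^i=\operatorname{lin}(f_t,z_t^i;x_t^i)+\tfrac L2\|x_t^i-z_t^i\|^2,$$
> $$h_t^i=\operatorname{lin}(f_{t-1},z_{t-1}^i;x_t^i)+\tfrac L2\|x_t^i-z_t^i\|^2 .$$
> 3. Play $x_t=\sum_iw_t^ix_t^i$, where $w_t$ is the weight vector of MsMwC.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold. For $u\in\mathcal X$, let $U=\max\{1,\|u\|\}$. For every $u$ and every $B\in\{1,2,4,\dots,2^N\}$, CA-AODA satisfies
$$\mathbb E[\mathfrak R_T(u)]=O\Big(U\sqrt{N(\sigma^2_{[B]}+\Sigma^2_{1:T})}+N(LBU^2+GU)\Big).\tag{4}$$
Consequently,
$$\mathbb E[\mathfrak R_T(u)]=O\Big(\big(N^2LU^4\bar\sigma^2_{1:T}T\big)^{1/3}+U\sqrt{N(\bar\sigma^2_{1:T}+\Sigma^2_{1:T})}+N(LU^2+GU)\Big).\tag{5}$$

**Remark 4.2.** The case $B=1$ of (4) is a bound of the form proved in [3]. In return for the additional guarantees, CA-AODA needs $L$ as an input and makes $O(N^2)$ value and gradient queries per round.

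## 5 Lower Bounds

The learners in this section may be randomized and may know all the parameters.

**Theorem 5.1.** Let $L,D>0$ and $B\in[T]$. There is $d\le2T$ with the following property. For every learner on $\mathbb R^d$, even one that observes each $f_t$ in full, there are an oblivious nature satisfying Assumption 2.1 and a comparator with $\|u\|=D$ such that
$$\|\nabla f_t\|\le\frac{LDB}{\sqrt T},\qquad\bar\sigma^2_{1:T}\le\frac{L^2D^2B^3}{T},\qquad\Sigma^2_{1:T}\le L^2D^2,\qquad\nabla f_t(u)=0,$$
and $\mathbb E[\mathfrak R_T(u)]\ge cLD^2B$.

The same holds with convex quadratic samples if $\mathbb R^d$ is replaced by a suitable higher-dimensional polytope inside the ball of radius $D$.

**Theorem 5.2.** Let $\beta,D>0$, $B\in[T]$ and $q\in\mathbb N$. There is $d=O(qT^2)$ with the following property. For every learner on $\mathbb R^d$ whose feedback consists of $q$ adaptive value and gradient queries per round, there are an oblivious nature with convex means and $\beta$-smooth samples, and a comparator with $\|u\|=D$, such that
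$$\|\nabla f_t\|\le\beta D\sqrt{B/T},\qquad\bar\sigma^2_{1:T}\le\frac{\beta^2D^2B^2}{T},\qquad\Sigma^2_{1:T}\le\beta^2D^2,\qquad\nabla f_t(u)=0,$$
and $\mathbb E[\mathfrak R_T(u)]\ge c\beta D^2\sqrt B$.

Let $\mathcal R^*$ denote the minimax expected regret against $\|u\|\le D$ under Assumptions 2.1 and 2.2 and the budgets $\bar\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le V$. We take the worst case over dimensions and domains, and allow any fixed number $q\ge1$ of queries per round.

**Corollary 5.3.** Suppose $L^2D^2\le V\le G^2T$.

(a) If $S\le L^2D^2T^2$, then
$$\mathcal R^*=\Theta\big(\min\{D\sqrt V+(LD^4ST)^{1/3},\ GD\sqrt T\}\big).$$
The rate is unchanged by full information, by convexity of the samples, or by both.

(b) If Assumption 2.3 is imposed with $\beta=L$, and $S\le\beta^2D^2T$, then
$$\mathcal R^*=\Theta\big(\min\{D\sqrt V+(\beta^2D^6ST)^{1/4},\ GD\sqrt T\}\big).$$

(c) If the noise budget is replaced by $\sigma^2_{1:T}(u)=0$, and $G\le LD\sqrt T$, then $\mathcal R^*=\Theta(GD\sqrt T)$, even for convex samples.

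**Remark 5.4.** Noise and drift enter the earlier SEA bounds symmetrically, but they localize differently. On $\mathbb R^d$, Theorem 3.2 lets us measure drift at the comparator at no cost. By part (c), doing so for noise gives no improvement over the worst case.

## 6 Conclusions and Future Work

Moving the supremum outside the sum costs $T^{1/3}$ in general and $T^{1/4}$ for smooth samples. Both rates are tight, and the first is attainable up to logarithms without knowing the comparator norm or the budgets.

Several questions remain open. Our hard instances have dimension growing with $T$, so the rate in fixed dimension is undetermined. The lower bound for convex samples uses a polytope, and we do not know whether it extends to $\mathbb R^d$. We also do not know whether (5) can be achieved with one query per round or without knowing $L$.

## References

[1] S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. NeurIPS, 2022.

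[2] S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. JMLR, 2024.

[3] S. Wang, A. Barik, P. Zhao, V. Y. F. Tan. Parameter-free algorithms for the stochastically extended adversarial model. NeurIPS, 2025.

[4] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[5] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.

[6] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.

[7] Y.-H. Yan, P. Zhao, Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.

[8] Y.-F. Xie, S. Wang, P. Zhao, Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

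[9] P. Joulani, A. György, C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, variance reduction, and variational bounds. Theoretical Computer Science, 2020.

[10] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[12] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[15] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

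[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Omitted Details of Section 3

### A.1 Proof of Lemma 3.1

Fix a block with anchor $z$ and number its rounds $1,\dots,n$, where $n\le B$. Let $\Delta_j=g_j-g_{j-1}$, where $g_0$ now denotes the gradient preceding the block. Define
$$\Psi_j(x)=\langle g_1+\dots+g_j,x\rangle+\tfrac{\lambda+j\mu}2\|x-z\|^2,\qquad\Psi_j^*=\min_{\mathcal X}\Psi_j .$$
Then $\Psi_0^*=0$. The point $x_j$ minimizes the $\lambda$-strongly convex function $\Psi_j-\langle\Delta_j,\cdot\rangle$ over $\mathcal X$. Hence, for every $x\in\mathcal X$,
$$\Psi_j(x)\ge\Psi_j(x_j)+\langle\Delta_j,x-x_j\rangle+\tfrac\lambda2\|x-x_j\|^2\ge\Psi_j(x_j)-\tfrac1{2\lambda}\|\Delta_j\|^2 .$$
Also $\Psi_j(x_j)\ge\Psi_{j-1}^*+\langle g_j,x_j\rangle+\frac\mu2\|x_j-z\|^2$. Summing over $j$ gives
$$\sum_{j=1}^n\Big[\langle g_j,x_j\rangle+\tfrac\mu2\|x_j-z\|^2\Big]\le\Psi_n^*+\tfrac1{2\lambda}\sum_{j=1}^n\|\Delta_j\|^2 .$$

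Let $\theta=g_1+\dots+g_n$. The next anchor $z'$ minimizes $\langle\theta,x\rangle+2\lambda\|x-z\|^2$ over $\mathcal X$. Using $n\mu\le\lambda$ and then strong convexity,
$$
\begin{aligned}
\Psi_n^*&\le\langle\theta,z'\rangle+\lambda\|z'-z\|^2\\
&\le\langle\theta,u\rangle+2\lambda\big(\|u-z\|^2-\|u-z'\|^2\big)-\lambda\|z'-z\|^2 .
\end{aligned}
$$
Summing over the blocks and telescoping proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Put $\hat g_t=\nabla f_t(z_t)$ and $P=\mathbb E\sum_t\|z_t-z_{t-1}\|^2$. Each anchor is determined before its block starts and is constant within it. Therefore
$$\mathbb E\sum_t\|\xi_t(az_t)\|^2=\mathbb E\sum_t\sigma_t^2(az_t)\le\sigma^2_{[B]}\qquad\text{for all }a\in[0,1].\tag{6}$$
Decompose
$$\hat g_t-\hat g_{t-1}=\xi_t(z_t)-\xi_{t-1}(z_{t-1})+(\nabla F_t-\nabla F_{t-1})(z_t)+\big(\nabla F_{t-1}(z_t)-\nabla F_{t-1}(z_{t-1})\big).$$
This gives
$$\mathbb E\sum_t\|\hat g_t-\hat g_{t-1}\|^2\le8\sigma^2_{[B]}+4\Sigma^2_{1:T}+4L^2P.\tag{7}$$

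Let $\ell_t=\operatorname{lin}(f_t,z_t;x_t)+\frac L2\|x_t-z_t\|^2$, and let
$$\Gamma_t=F_t(u)-F_t(z_t)-\langle\nabla F_t(z_t),u-z_t\rangle\ge0 .$$
By smoothness,
$$F_t(x_t)-F_t(0)\le\mathbb E_t\ell_t=F_t(u)-F_t(0)+\mathbb E_t\langle\hat g_t,x_t-u\rangle+\tfrac L2\|x_t-z_t\|^2-\Gamma_t.\tag{8}$$
Apply Lemma 3.1 and (7) with $g_t=\hat g_t$ and $\lambda=10LB$:
$$\mathbb E\sum_t\big(\ell_t-F_t(u)+F_t(0)\big)\le20LB\|u\|^2+\frac{\sigma^2_{[B]}+\Sigma^2_{1:T}}{2LB}-9LBP.\tag{9}$$
By (8), the left side is at least $\mathbb E[\mathfrak R_T(u)]$. This proves (2). For (3), use $\sigma^2_{[B]}\le(1+T/B)S$ and take
$$B=\Big\lceil\max\Big\{1,\ \Big(\frac{ST}{L^2D^2}\Big)^{1/3},\ \frac{\sqrt{S+V}}{LD}\Big\}\Big\rceil .$$

Finally, suppose that the $F_t$ are convex and $L$-smooth on $\mathbb R^d$. Then $e_t=\nabla F_t(z_t)-\nabla F_t(u)$ satisfies the standard inequality $\|e_t\|^2\le2L\Gamma_t$. As in [7, 4], write
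$$\hat g_t-\hat g_{t-1}=\xi_t(z_t)-\xi_{t-1}(z_{t-1})+e_t-e_{t-1}+(\nabla F_t-\nabla F_{t-1})(u).$$
The right side of (7) may thus be replaced by $10\sigma^2_{[B]}+5\Sigma^2_{1:T}(u)+20L\,\mathbb E\sum_t\Gamma_t$. After division by $2\lambda=20LB$, the last term is cancelled by the terms $-\Gamma_t$ in (8). ∎

### A.3 Proof of Theorem 3.4

The means are $\beta$-smooth, so (7) holds with $L=\beta$. Since $\|g_t-\hat g_t\|\le\beta\|x_t-z_t\|$,
$$\mathbb E\sum_t\|g_t-g_{t-1}\|^2\le24\sigma^2_{[B]}+12\Sigma^2_{1:T}+12\beta^2P+6\beta^2\,\mathbb E\sum_t\|x_t-z_t\|^2 .$$
Convexity of the means gives $\mathbb E[\mathfrak R_T(u)]\le\mathbb E\sum_t\langle g_t,x_t-u\rangle$.

Apply Lemma 3.1 with $\lambda=3\beta\sqrt B$. The last two terms above cancel, because $6\beta^2/\lambda\le\lambda$ and $3\beta^2/\lambda\le\mu/2$. This proves the first claim. For the second, take
$$B=\Big\lceil\max\Big\{1,\ \frac{\sqrt{ST}}{\beta D},\ \frac{S+V}{\beta^2D^2}\Big\}\Big\rceil.\qquad∎$$

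## B Omitted Details of Section 4

### B.1 Auxiliary Lemma

The following is Lemma 1 of [12], specialized to fixed learning rates and the full simplex, with negative terms dropped.

**Lemma B.1.** MsMwC chooses $w_t$ after seeing the hint $h_t$ and before seeing the loss $\ell_t$. If $32\eta_i|\ell_t^i-h_t^i|\le1$ for all $t$ and $i$, then for every $i$,
$$\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t^i\big)\le\frac1{\eta_i}\ln\frac1{\pi_i}+\sum_j\frac{\pi_j}{\eta_j}+32\eta_i\sum_t(\ell_t^i-h_t^i)^2 .$$

### B.2 Proof of Theorem 4.1

**Hint error.** Fix an expert $(D,B)$ and drop its index. If $h$ is $H$-Lipschitz on $\mathcal X$, then $|\operatorname{lin}(h,z;x)|\le3HD$ for $x,z$ in the expert's domain. Hence $|\ell_t-h_t|\le6GD$, and Lemma B.1 applies.

The difference $\ell_t-h_t$ is the sum of four terms:
$$\operatorname{lin}(f_t-F_t,z_t;x_t),\qquad-\operatorname{lin}(f_{t-1}-F_{t-1},z_{t-1};x_t),$$
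$$\operatorname{lin}(F_t-F_{t-1},z_t;x_t),\qquad\operatorname{lin}(F_{t-1},z_t;x_t)-\operatorname{lin}(F_{t-1},z_{t-1};x_t).$$

Uniformly over $\|x\|\le D$,
$$|\operatorname{lin}(f_t-F_t,z_t;x)|\le D\int_0^1\|\xi_t(az_t)\|\,da+2D\|\xi_t(z_t)\|.$$
By (6), each of the first two terms therefore has expected sum of squares at most $10D^2\sigma^2_{[B]}$. For the third term, the corresponding bound is $9D^2\Sigma^2_{1:T}$. The fourth has absolute value at most
$$\tfrac L2\|z_t-z_{t-1}\|^2+2DL\|z_t-z_{t-1}\|\le3DL\|z_t-z_{t-1}\|.$$
Since $32\eta\le1/(6LBD^2)$,
$$32\eta\,\mathbb E\sum_t(\ell_t-h_t)^2\le\frac{4\big(20\sigma^2_{[B]}+9\Sigma^2_{1:T}+9L^2P\big)}{6LB}\le\frac{14(\sigma^2_{[B]}+\Sigma^2_{1:T})}{LB}+6LBP.\tag{10}$$

**Aggregation.** The weights $w_t$ are chosen before $f_t$ is drawn. By convexity of $F_t$ and (8),
$$F_t\Big(\sum_iw_t^ix_t^i\Big)-F_t(0)\le\mathbb E_t\sum_iw_t^i\ell_t^i .$$
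The prior satisfies $\ln(1/\pi_i)=O(N)$ and $\sum_j\pi_j/\eta_j=O(G+L)$. Combine Lemma B.1, (9) and (10), noting that the total coefficient of $P$ is negative. For every expert $(D,B')$ with $D\ge\|u\|$, we obtain
$$\mathbb E[\mathfrak R_T(u)]=O\Big(N(LB'D^2+GD)+\frac{\sigma^2_{[B']}+\Sigma^2_{1:T}}{LB'}\Big).\tag{11}$$

**Choice of expert.** Given $B$, let $W=\sigma^2_{[B]}+\Sigma^2_{1:T}$, so that $W\le5G^2T$.

Suppose $U\le2^N$. Choose a grid value $D\in[U,2U]$, and let $B'$ be the least power of two that is at least $\max\{B,\sqrt{W/N}/(LU)\}$. Then $B'\le2^N$, and $\sigma^2_{[B']}\le\sigma^2_{[B]}$ by (1). Thus (11) gives (4).

If $U>2^N$, then $GT\le LU$, so $\mathfrak R_T(u)\le\mathfrak R_T(0)+LU^2$. Now (4) follows from the case $u=0$.

For (5), round $\big(\bar\sigma^2_{1:T}T/(NL^2U^2)\big)^{1/3}$ up to a power of two, clip it to $[1,2^N]$, and use the result as $B$ in (4). The claim follows from (1) and $2^N\ge T$. ∎

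## C Omitted Details of Section 5

### C.1 Auxiliary Lemmas

For a finite list $w=(w_i)$ of Euclidean vectors, some of which may be scalars, let
$$\nu(w)=\Big(1+\sum_i\|w_i\|^4\Big)^{1/4}.$$

**Lemma C.1.** The function $\nu$ is convex, $1$-Lipschitz and $3$-smooth. Suppose that $w$ and $w'$ differ only in one scalar entry, by at most $2$, and that this entry has absolute value at most $b$ in both. Then
$$|\nu(w)-\nu(w')|\le\frac{54b^3}{\nu(w)^3},\qquad\|\nabla\nu(w)-\nabla\nu(w')\|\le\frac{324b^2}{\nu(w)^3}.$$

*Proof.* The function $\nu$ is a norm of $(1,w)$, so it is convex. We have $\nabla_i\nu=\|w_i\|^2w_i/\nu^3$, which gives $\|\nabla\nu\|\le1$. Moreover,
$$\nabla^2\nu\preceq\frac{\nabla^2(\nu^4)}{4\nu^3}\preceq\frac{3\max_i\|w_i\|^2}{\nu^3}I\preceq3I.$$

For a scalar entry $p$ with coordinate vector $e_p$,
$$\partial_p\nu=\frac{p^3}{\nu^3},\qquad\partial_p\nabla\nu=\frac{3p^2}{\nu^3}e_p-\frac{3p^3}{\nu^4}\nabla\nu .$$
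The second expression has norm at most $6p^2/\nu^3$. On the segment from $w$ to $w'$, we have $|p|\le b$ and $\nu\ge\max\{1,\nu(w)-2\}\ge\nu(w)/3$. Integrating along this segment proves both bounds. ∎

A *chain of length $K$* on a convex set $\mathcal Y\ni0$ assigns to each $s\in\{\pm1\}^K$ a target $y^s\in\mathcal Y$ of norm $\sqrt K$ and functions $\phi_k,\phi_k^0$ for $k\in[K]$. They must have the following properties, for an absolute constant $C_0$.

- **(i)** $\phi_k$ depends on $s$ only through $s_1,\dots,s_k$, and $\phi_k^0$ only through $s_1,\dots,s_{k-1}$.
- **(ii)** Both functions are nonnegative, continuously differentiable and $C_0$-Lipschitz on $\mathcal Y$. Both vanish at $y^s$ together with their gradients. The function $\phi_k$ is convex and $C_0$-smooth.
- **(iii)** For every $y\in\mathcal Y$ and every $s_1,\dots,s_{k-1}$, the average of $\phi_k(y)$ over $s_k=\pm1$ is at least $1/16$.
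- **(iv)** For every $y\in\mathcal Y$, we have $\sum_{k=1}^K\|\nabla\phi_k(y)-\nabla\phi_k^0(y)\|^2\le C_0$.

Property (iv) is what makes the noise transient, because its bound does not grow with $K$.

**Lemma C.2.** For every $K$ there is a chain on $\mathbb R^K$. There is also a chain on a polytope inside the ball of radius $\sqrt K$ for which $\phi_k^0$ and $\phi_k-\phi_k^0$ are convex quadratics.

*Proof.* On $\mathbb R^K$, let $y^s=s$ and $A_k=1+\sum_{i\le k}(y_i-s_i)^4$. Define
$$\phi_k=A_k^{1/4}-1,\qquad\phi_k^0=\big(A_{k-1}+(|y_k|-1)_+^4\big)^{1/4}-1 .$$
Let $w=(y_i-s_i)_{i\le k}$. Obtain $w'$ from $w$ by replacing its last entry with $y_k-\operatorname{clip}_{[-1,1]}(y_k)$. Then, after padding with zeros, $\nabla\phi_k=\nabla\nu(w)$ and $\nabla\phi_k^0=\nabla\nu(w')$.

Properties (i) and (ii) follow from the definitions and Lemma C.1. For (iii), one choice of $s_k$ has $|y_k-s_k|\ge1$, and then $\phi_k\ge2^{1/4}-1>1/8$.

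For (iv), Lemma C.1 applies with $b=|y_k-s_k|$. Since $b^4=A_k-A_{k-1}$,
$$\sum_k\|\nabla\phi_k-\nabla\phi_k^0\|^2\le324^2\sum_k\frac{A_k-A_{k-1}}{A_k^{3/2}}\le324^2\int_1^\infty a^{-3/2}\,da=2\cdot324^2 .$$

For the second chain, index the coordinates by the non-root nodes of a binary tree of depth $K$. Let $y^s$ be the indicator vector of the root-to-leaf path $s$, and let $\mathcal Y$ be the convex hull of $0$ and all the $y^s$.

For $y\in\mathcal Y$, let $a_k$ be its coordinate at the node $(s_1,\dots,s_k)$, and put $a_0=1$. Then $1=a_0\ge a_1\ge\dots\ge a_K\ge0$. Define
$$\phi_k^0=(1-a_{k-1})^2,\qquad\phi_k=\phi_k^0+(a_{k-1}-a_k)^2 .$$
Properties (i) and (ii) are immediate. The coordinates at two siblings sum to at most $1$, so one choice of $s_k$ has $a_k\le1/2$. For that choice $\phi_k\ge(1-a_k)^2/2\ge1/8$, which gives (iii). The sum in (iv) is at most $8\sum_k(a_{k-1}-a_k)^2\le8$. ∎

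### C.2 Proof of Theorem 5.1

**Construction.** Let $K=\lfloor T/B\rfloor$, $m=2B$ and $r=D/\sqrt{mK}$. Then $T\le mK\le2T$, so $r\le D/\sqrt T$.

Take $m$ copies of a chain, with sign strings $s^1,\dots,s^m$ and functions $\phi_{k,j},\phi_{k,j}^0$. The domain is $r\mathcal Y^m$, and we write $x=r(y_1,\dots,y_m)$. The comparator is $u=r(y^{s^1},\dots,y^{s^m})$, which has norm $D$.

In each round $t$ of block $k\le K$, draw $J_t\in[m]$ uniformly and independently, and set
$$f_t(x)=\alpha r^2\Big[\sum_{j=1}^m\phi_{k,j}^0(y_j)+m\,(\phi_{k,J_t}-\phi_{k,J_t}^0)(y_{J_t})\Big].$$
After round $KB$, set $f_t=0$. In block $k$ the mean is $F_t(x)=\alpha r^2\sum_j\phi_{k,j}(y_j)$. For the second chain of Lemma C.2, every $f_t$ is a convex quadratic.

**Budgets.** By (ii), $F_t$ is convex and $C_0\alpha$-smooth. Both $f_t$ and $\nabla f_t$ vanish at $u$, and
$$\|\nabla f_t\|\le C_0\alpha r(\sqrt m+2m)\le6C_0\alpha DB/\sqrt T .$$
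The mean changes at most $K+1$ times, and $\|\nabla F_t\|^2\le C_0^2\alpha^2r^2m$. Hence $\Sigma^2_{1:T}\le8C_0^2\alpha^2D^2$.

Bounding variances by second moments and using (iv), we have for every $x$
$$\sum_t\sigma_t^2(x)\le B\alpha^2r^2m\sum_{j=1}^m\sum_{k=1}^K\|\nabla(\phi_{k,j}-\phi_{k,j}^0)(y_j)\|^2\le\frac{4C_0\alpha^2D^2B^3}{T}.$$
Taking $\alpha$ to be a small enough constant multiple of $L$ gives all the stated budgets.

**Regret.** Draw all signs independently and uniformly. Fix a round $t$ in block $k$ and a copy $j$. With probability at least $1-B/m=1/2$, the index $j$ has not been drawn earlier in this block.

Condition on such a sequence of indices, on the learner's randomness, and on all signs other than $s_k^j$. By (i), the functions $f_1,\dots,f_{t-1}$ do not depend on $s_k^j$, so neither does $x_t$. By (iii), the conditional expectation of $\phi_{k,j}$ at the learner's point is at least $1/16$.

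Since every $\phi_{k,j}$ is nonnegative and $F_t(u)=0$,
$$\mathbb E[\mathfrak R_T(u)]\ge KB\cdot\frac{\alpha r^2m}{32}=\frac{\alpha D^2B}{32}.$$
Some fixed choice of signs attains at least this average. It defines an oblivious nature and a fixed comparator. ∎

### C.3 Proof of Theorem 5.2

The samples above have curvature of order $LB$. To avoid this, we hide each sign behind a slightly biased coin. The noise is switched off near the comparator, in a region that the learner is unlikely to find by querying.

**Construction.** Let $K=\lfloor T/B\rfloor$, $M=25qT$, $\epsilon=1/(2\sqrt B)$ and $r=D/\sqrt{2K}$. Then $r^2\le D^2B/T$. Write $x=r(y_1,\dots,y_K)$ with $y_k\in\mathbb R^{1+M}$, and let $p_k$ be the first coordinate of $y_k$.

Given signs $s_k$ and keys $\kappa_k\in[M]$, put $v_k=(s_k,e_{\kappa_k})$ and $u=r(v_1,\dots,v_K)$. Then $\|u\|=D$. Define
$$A_k=1+\sum_{i\le k}\|y_i-v_i\|^4,\qquad\phi_k^\pm=\big(A_{k-1}+(p_k\mp1)^4\big)^{1/4}-1,\qquad\psi_k=\frac{\phi_k^+-\phi_k^-}2 .$$
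Fix a smooth function $\gamma:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\gamma_k=\gamma(\|y_k-v_k\|)$.

In each round $t$ of block $k\le K$, independently draw $\zeta_t\in\{\pm1\}$ with mean $\epsilon s_k$, and set
$$f_t=\alpha r^2\big[\epsilon\phi_k^{s_k}+(\zeta_t-\epsilon s_k)\gamma_k\psi_k\big].$$
After round $KB$, set $f_t=0$. The mean $F_t=\alpha r^2\epsilon\phi_k^{s_k}$ is convex and nonnegative. Both $f_t$ and $\nabla f_t$ vanish at $u$.

**Budgets.** By Lemma C.1, $|\psi_k|\le1$, and $\psi_k$ is $1$-Lipschitz and $3$-smooth in $y$. The gradient and Hessian of $\gamma_k$ are bounded by absolute constants. Hence $f_t$ is $C\alpha$-smooth and $C\alpha r$-Lipschitz in $x$. Also,
$$\Sigma^2_{1:T}\le4(K+1)\alpha^2r^2\epsilon^2\le\alpha^2D^2 .$$

To bound the noise, let $b=1+|p_k|$. Apply Lemma C.1 to the two lists that define $\phi_k^\pm$, taking as $w$ one whose last entry has absolute value $b$. Wherever $\nabla\gamma_k\ne0$ we have $b\le5/2$, so
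$$\|\nabla_y(\gamma_k\psi_k)\|^2\le\frac{Cb^4}{(A_{k-1}+b^4)^{3/2}} .$$
The left side vanishes unless $\|y_k-v_k\|\ge1/4$. In that case $b\le2+\|y_k-v_k\|\le9\|y_k-v_k\|$, and thus $A_k\ge A_{k-1}+(b/9)^4$. In either case,
$$\|\nabla_y(\gamma_k\psi_k)\|^2\le9^4C\int_{A_{k-1}}^{A_k}a^{-3/2}\,da .$$
These integrals sum to at most $2$. Therefore $\bar\sigma^2_{1:T}=O(B\alpha^2r^2)=O(\alpha^2D^2B^2/T)$. Taking $\alpha$ to be a small enough constant multiple of $\beta$ gives all the stated budgets.

**Regret.** Draw all signs and keys independently and uniformly. On the open set $\|y_k-v_k\|>1/2$, the function $f_t$ coincides with
$$\hat f_t=\alpha r^2\big[\epsilon(\phi_k^++\phi_k^-)/2+\zeta_t\psi_k\big].$$

Run the learner on the functions $\hat f_t$, with the same randomness. Its queries in block $k$ are then independent of $\kappa_k$, even given $s_k$. The closed balls of radius $1/2$ around the $M$ possible points $(s_k,e_\kappa)$ are disjoint. Each query thus satisfies $\|y_k-v_k\|\le1/2$ with probability at most $1/M$. It follows that this run agrees with the true run except with probability at most $qT/M=0.04$.

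In the run on $\hat f_t$, a decision in block $k$ depends on $s_k$ only through at most $B$ coins. The relative entropy between their two possible laws is at most
$$B\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4B\epsilon^2=1 .$$
By Pinsker's inequality, the decision satisfies $s_kp_k\le0$ with probability at least $(1-2^{-1/2})/2>0.14$. In the true run, this probability is therefore at least $0.1$. On this event $\phi_k^{s_k}\ge2^{1/4}-1>1/8$, so
$$\mathbb E[\mathfrak R_T(u)]\ge KB\cdot\frac{\alpha r^2\epsilon}{80}=\frac{\alpha D^2\sqrt B}{320}.$$
Fixing signs and keys that attain at least this average completes the proof. ∎

### C.4 Proof of Corollary 5.3

**Upper bounds.** Use Theorems 3.2 and 3.4, together with the $GD\sqrt T$ bound of online gradient descent [16]. The hypotheses give $LD^2\le D\sqrt V$. They also give $D\sqrt S\le(LD^4ST)^{1/3}$ in (a), and $D\sqrt S\le(\beta^2D^6ST)^{1/4}$ in (b).

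**The drift term.** For $s\in\{\pm1\}^T$, consider the deterministic losses $f_t(x)=\frac12\sqrt{V/T}\,s_tx$ on $\mathbb R$. They have no noise, gradients bounded by $G$, and variation at most $V$. For uniform $s$, the learner's expected loss is zero. The better of the comparators $\pm D$ has expected loss at most $-cD\sqrt V$. Hence $\mathcal R^*\ge cD\sqrt V$.

**The noise term.** For (a), let
$$B^*=\min\Big\{\Big(\frac{ST}{L^2D^2}\Big)^{1/3},\ \frac{G\sqrt T}{LD}\Big\}\le T .$$
If $B^*\ge1$, Theorem 5.1 with $B=\lfloor B^*\rfloor$ gives
$$\mathcal R^*\ge cLD^2B^*=c\min\{(LD^4ST)^{1/3},\,GD\sqrt T\}.$$
If $B^*<1$, the same inequality follows from the drift term, since $LD^2\le D\sqrt V$.

For (b), argue in the same way using Theorem 5.2 and
$$B^*=\min\Big\{\frac{\sqrt{ST}}{\beta D},\ \frac{G^2T}{\beta^2D^2}\Big\}\le T .$$

For (c), apply Theorem 5.1 with $B=\lfloor G\sqrt T/(LD)\rfloor\in[T]$. Its instances satisfy $\nabla f_t(u)=0$, so $\sigma^2_{1:T}(u)=0$. ∎
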